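\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}

\title{The Optimal Trade-off between Calibration and Regret\\ in Multi-Level Quantile Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online forecasting of $m$ equally spaced, non-crossing quantiles against adversarial outcomes. We ask how much accuracy must be given up, relative to a base forecaster, to keep the number of covered outcomes within $B$ of its target at every level and every time. The multi-level quantile tracker (MultiQT) is an identity straight-through estimator through isotonic regression, and we show that it is exactly subgradient descent on a convex latent loss. This determines its worst-case count error, which is $\Theta((1+1/\eta)\log(m+1))$ at step size $\eta$. We then use the latent loss to construct a deterministic polynomial-time forecaster, and we prove matching lower bounds. Over $T$ rounds, the minimax regret of deterministic forecasters in average pinball loss is $\Theta(T/B^2+T/(mB))$ for $\log(m+1)\lesssim B\lesssim\sqrt T$. A budget $B$ of smaller order than $\log(m+1)$ is impossible. The trade-off therefore becomes milder as levels are added. For $T^{1/3}\le m\le T$, the error in coverage frequency and the regret per round can both be $O(T^{-2/3})$, and this joint rate is optimal.
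\end{abstract}

\section{Introduction}
Many decisions rest on a forecast of a whole distribution. Public health agencies, grid operators and retailers commonly receive such a forecast as a list of quantiles. The United States COVID-19 Forecast Hub, for example, collected forecasts at 23 levels \cite{cramer2022}. The models behind these forecasts can be accurate and still cover the outcome too often or too rarely, especially when the data drift.

Online recalibration adjusts the forecasts as outcomes arrive, and it has three goals. The quantiles should be ordered. The quantile at level $\alpha$ should cover an $\alpha$ fraction of the outcomes. Finally, the adjustment should add little loss to the base forecast. For one level, adaptive conformal inference \cite{gibbs2021} and the quantile tracker \cite{angelopoulos2023} keep the number of covered outcomes within a constant of its target on every bounded sequence.

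Ordering makes the problem harder. Ding, Gibbs, and Tibshirani \cite{ding2025} showed that sorting or projecting independent trackers can destroy calibration. They proposed MultiQT, which plays the isotonic regression of a hidden vector and updates that vector using the coverage of the played forecast. At a fixed step size, their bound on the error in coverage frequency is of order $T^{-1/2}$. It improves to $1/T$ when the base forecast is a single point, and the constants grow polynomially in the number of levels. They also proved a regret bound.

These calibration and regret bounds pull the step size in opposite directions. They leave a basic question unanswered: \emph{what is the smallest regret compatible with a given calibration error, and how does it depend on the number of levels?} The usual tools do not settle it. Coverage is discontinuous in the forecast, and the MultiQT update is not the chain-rule gradient of the loss of its played forecast.

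Our approach comes from the study of quantized networks. Ying \cite{ying2026} showed that identity straight-through training of a two-layer binary-activation network is exactly subgradient descent on a convex latent loss. He then analyzed that loss in place of the displayed one. MultiQT is also a straight-through rule, since it passes the pinball gradient through the isotonic projection as if the projection were the identity. We find its convex latent loss. This loss is a maximum of $m+1$ affine functions, and the active function records which quantiles cover the outcome.

The latent loss first gives a sharp analysis of MultiQT. It also lets us design a better forecaster, by adjusting the intercepts of the affine functions directly. If every coverage count must stay within $B$ of its target, the minimax regret turns out to be
\[
\Theta\!\left(\frac{T}{B^2}+\frac{T}{mB}\right).
\]
Our contributions are as follows.
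\begin{enumerate}
\item We represent MultiQT exactly as subgradient descent on a convex latent loss (Theorem~\ref{thm:convex}). For arbitrary base forecasts, its count error never exceeds $(1+1/\eta)(1+\ln m)$, and this is tight up to a constant (Theorem~\ref{thm:multiqt} and Proposition~\ref{prop:log}).
\item We construct a deterministic forecaster with count error at most $B$ and regret $O(T/B^2+T/(mB))$, for every $B\ge8\lceil\log_2(m+1)\rceil$ (Theorem~\ref{thm:upper}). This improves on the regret guarantee of MultiQT by a factor of order $\min\{B,m\}\log(m+1)$.
\item We prove that both terms are necessary for $B\le\sqrt{T/32}$ (Theorem~\ref{thm:lower}). For $m\le T$, the best simultaneous bound on count error and regret is therefore $\Theta(T^{1/3}+\sqrt{T/m})$ (Corollary~\ref{cor:minimax}).
\end{enumerate}

\subsection{Further discussion of related work}
\paragraph{Multi-level online calibration.}
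The closest work is \cite{ding2025}, which analyzes MultiQT through a constrained version of gradient equilibrium \cite{angelopoulos2025}. Liu, Dobriban, and Orabona \cite{liu2026} combine the same lazy projection with other online learners and derive multi-level coverage from regret. Ochoa Rivera and Tewari \cite{ochoa2026} enforce nested prediction sets by online optimization. To our knowledge, earlier work contains neither the $B^{-2}$ regime nor matching bounds in $T$, $m$, and $B$.

\paragraph{Approachability and defensive forecasting.}
Deshpande, Marx, and Kuleshov \cite{deshpande2023} and Marx, Kuleshov, and Ermon \cite{marx2024} obtain calibrated distributional forecasts with vanishing regret. The standard approachability rate for such joint goals is $T^{-1/2}$. Okoroafor, Kleinberg, and Sun \cite{okoroafor2024} study a trade-off for binary outcomes under a different, conditional notion of calibration. The idea of choosing a forecast that controls a potential for every outcome comes from defensive forecasting and forecast hedging \cite{vovk2005,foster2021}. We find such a forecast by raising latent intercepts, in the manner of an auction algorithm \cite{bertsekas1988}.

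\paragraph{Straight-through estimators.}
The straight-through heuristic is described in \cite{bengio2013}, and we take the principle of exact latent convexification from \cite{ying2026}. That paper concerns the stability and generalization of a network classifier and does not consider forecasting. Our latent loss has the form of a structured perceptron loss \cite{collins2002}. Its derivation uses the classical description of the level sets of isotonic regression \cite{barlow1972}.

\paragraph{Discrepancy.}
Coverage errors are the discrepancies of the sequence of ranks of the outcomes. Our logarithmic lower bound applies a theorem of Schmidt \cite{schmidt1972}. With point base forecasts, MultiQT is a discrete relative of Kritzinger's greedy sequence \cite{kritzinger2021}. A logarithmic discrepancy bound for that sequence was recently announced by Denkta\c s \cite{denktas2026}, and we claim no novelty for this special case. Controlling discrepancy by small biases on a tree is due to Dwivedi et al.\ \cite{dwivedi2019}. The bias at each node of our tree is a Doob transform, as in Kullback--Leibler control \cite{todorov2009}.

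\section{Forecasting model and coverage dynamics}
Fix $m\ge1$ and write
\[
M=m+1,\qquad J=\lceil\log_2M\rceil,\qquad \alpha_i=i/M,\qquad \alpha=(\alpha_1,\ldots,\alpha_m).
\]
Let $K=\{q\in\R^m:q_1\le\cdots\le q_m\}$. In round $t$, the adversary reveals a base forecast $b_t\in K\cap[0,1]^m$. The forecaster plays $q_t\in K\cap[0,1]^m$, and the adversary then reveals $y_t\in(0,1]$. Any known bounded range reduces to this one by an affine change of variable.

Accuracy is measured by the average pinball loss
\[
\ell(q,y)=\frac1m\sum_{i=1}^m\big(\1_{\{y\le q_i\}}-\alpha_i\big)(q_i-y).
\]
The count error at level $i$ is $D_{t,i}=\sum_{s\le t}(\1_{\{y_s\le q_{s,i}\}}-\alpha_i)$. We put
\[
\Cal_T=\max_{t\le T}\max_{1\le i\le m}|D_{t,i}|,
\qquad
\Reg_T=\sum_{t=1}^T\big[\ell(q_t,y_t)-\ell(b_t,y_t)\big].
\]

\begin{definition}[Minimax regret at a calibration budget]
A forecaster is $B$-calibrated if $\Cal_T\le B$ on every sequence. We write $\mathcal R(T,m,B)$ for the infimum, over deterministic measurable $B$-calibrated forecasters, of the supremum of $\Reg_T$ over sequences.
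\end{definition}

A $B$-calibrated forecaster has coverage frequencies within $2B/n$ of their targets on every window of $n$ consecutive rounds. This is the type of guarantee that the quantile tracker gives for one level.

With $q_0=0$ and $q_M=1$, a forecast divides $(0,1]$ into the \emph{cells} $(q_k,q_{k+1}]$ for $k=0,\ldots,m$. Some cells may be empty. An outcome in cell $k$ has coverage vector $v_k=(\1_{\{i>k\}})_{i=1}^m$. If $k_t$ is the cell of $y_t$, then
\begin{equation}\label{eq:D}
D_t=D_{t-1}+v_{k_t}-\alpha,\qquad D_0=0.
\end{equation}

It will be useful to express \eqref{eq:D} on a binary tree. The root is $\{0,\ldots,m\}$. A node $I$ with $|I|\ge2$ has a left child $I^-$, made of its first $\lceil|I|/2\rceil$ elements, and a right child $I^+$, made of the rest. A node of depth $j$ has at most $\lceil M/2^j\rceil$ elements. Hence an internal node of depth $j$ satisfies
\begin{equation}\label{eq:size}
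j\le J-1,\qquad |I|/M\le2\cdot2^{-j}.
\end{equation}
For internal nodes, define
\[
\pi_I=\frac{|I^-|}{|I|},\qquad
\xi_I(k)=\1_{\{k\in I^-\}}-\pi_I\1_{\{k\in I\}},\qquad
X_{t,I}=\sum_{s\le t}\xi_I(k_s).
\]
Let $\cP_i$ be the set of nodes that contain both $i-1$ and $i$. It has at most one node of each depth.

\begin{proposition}[Tree representation of the count errors]\label{prop:tree}
For all $t$ and $i$, we have $|D_{t,i}|\le\sum_{I\in\cP_i}|X_{t,I}|$.
\end{proposition}

\begin{proof}
Let $\mu_I$ be the fraction of the elements of $I$ that are smaller than $i$. It equals $\alpha_i$ at the root and $\1_{\{k<i\}}$ at the leaf $k$. Passing from $I$ to the child that contains $k$ changes it by $(\mu_{I^-}-\mu_{I^+})\xi_I(k)$. The coefficient lies in $[0,1]$ and vanishes unless $I\in\cP_i$. Therefore
\[
\1_{\{k<i\}}-\alpha_i=\sum_{I\in\cP_i}(\mu_{I^-}-\mu_{I^+})\,\xi_I(k).
\]
Summing over $k=k_1,\ldots,k_t$ proves the claim.
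\end{proof}

\section{Exact pinball-loss convexification}
Let $\Pi$ be the Euclidean projection onto $K$. Let $Q(u)$ be $\Pi u$ with each coordinate clipped to $[0,1]$. MultiQT with step size $\eta>0$ is the recursion
\begin{equation}\label{eq:multiqt}
q_t=Q(b_t+\theta_t),\qquad
\theta_{t+1}=\theta_t-\eta(v_{k_t}-\alpha),\qquad\theta_1=0.
\end{equation}
The original method does not clip. For $y\in(0,1]$, clipping changes no coverage indicator and cannot increase the loss, so the hidden iterates are the same.

Define the affine functions $L_k$ and the latent loss $F$ by
\begin{equation}\label{eq:latent}
L_k(u,y)=\frac1m\langle v_k-\alpha,\,u-y\1\rangle,
\qquad
F(u,y)=\max_{0\le k\le m}L_k(u,y).
\end{equation}
The slope of $L_k$ in $y$ is $s_k=k/m-1/2\in[-1/2,1/2]$.

\begin{theorem}[Exact convexification]\label{thm:convex}
If $u\in K$, then $F(u,y)=\ell(u,y)$ for all $y\in\R$. If $u\in\R^m$ and $y\in(0,1]$ lies in cell $k$ of $Q(u)$, then
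\begin{equation}\label{eq:active}
F(u,y)=L_k(u,y)\ge\ell(Q(u),y).
\end{equation}
In particular, \eqref{eq:multiqt} is online subgradient descent on the convex losses $\theta\mapsto mF(b_t+\theta,y_t)$.
\end{theorem}

\begin{proof}
Let $y\in\R$, $z=\Pi u$, and $e=u-z$, and let $k$ be the number of indices with $z_i<y$. The projection satisfies $\langle e,z'-z\rangle\le0$ for all $z'\in K$. Taking $z'=z+v_j$ and $z'=z+\alpha$ gives $\langle e,v_j\rangle\le0$ for all $j$, and $\langle e,\alpha\rangle\le0$.

Either $v_k$ is a constant vector or $z_k<y\le z_{k+1}$. In both cases $z-\epsilon v_k\in K$ for small $\epsilon>0$, so $\langle e,v_k\rangle=0$. Also,
\[
\langle v_j,z-y\1\rangle\le\sum_i(z_i-y)_+=\langle v_k,z-y\1\rangle .
\]
Combining these facts gives
\[
mL_j(u,y)=\langle v_j-\alpha,z-y\1\rangle+\langle v_j,e\rangle-\langle\alpha,e\rangle
\le m\,\ell(z,y)-\langle\alpha,e\rangle,
\]
with equality for $j=k$. Thus $F(u,y)=L_k(u,y)\ge\ell(z,y)$, with equality when $e=0$. For $y\in(0,1]$, the index $k$ is the cell of $y$ in $Q(u)$, and $\ell(z,y)\ge\ell(Q(u),y)$. This proves \eqref{eq:active}. Finally, the gradient $v_k-\alpha$ of the active piece $mL_k$ is a subgradient of $mF$.
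\end{proof}

\begin{corollary}[Regret of MultiQT]\label{cor:regret}
For every $\theta$ such that $b_t+\theta\in K$ for all $t\le T$, MultiQT satisfies
\[
\sum_{t=1}^T\big[\ell(q_t,y_t)-\ell(b_t+\theta,y_t)\big]\le\frac{\|\theta\|_2^2}{2m\eta}+\frac{\eta T}2 .
\]
\end{corollary}

\begin{proof}
Put $g_t=v_{k_t}-\alpha$. By Theorem~\ref{thm:convex}, the $t$th summand is at most
\[
F(b_t+\theta_t,y_t)-F(b_t+\theta,y_t)\le\frac{\langle g_t,\theta_t-\theta\rangle}m
=\frac{\|\theta_t-\theta\|_2^2-\|\theta_{t+1}-\theta\|_2^2}{2m\eta}+\frac{\eta\|g_t\|_2^2}{2m}.
\]
Sum over $t$ and use $\|g_t\|_2^2\le m$.
\end{proof}

\begin{remark}
A regret bound of this form already appears in \cite{ding2025}. The part of Theorem~\ref{thm:convex} that drives the rest of the paper is the equality in \eqref{eq:active}: the cell of the outcome maximizes over all $M$ affine pieces.
\end{remark}

\section{Calibration of the straight-through recursion}
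For a vector $x\in\R^m$ and $0\le j<l\le m$, let $x(j,l]$ be the average of $x_{j+1},\ldots,x_l$. Put $\Gamma=1+1/\eta$.

\begin{lemma}[Averages next to the active cell]\label{lem:step}
Run MultiQT and let $k=k_t$. Then $D_t(k,l]\le\Gamma$ for all $l>k$. Moreover, $D_t(k,l]-D_t(j,k]\le\Gamma$ whenever $j<k<l$.
\end{lemma}

\begin{proof}
Let $r=b_t-y_t\1$. Its entries lie in $[-1,1]$ and differ from one another by at most $1$. Since $\theta_t=-\eta D_{t-1}$, the inequalities $L_k\ge L_l$ and $L_k\ge L_j$ from \eqref{eq:active} read
\begin{equation}\label{eq:opt}
\eta D_{t-1}(k,l]\le r(k,l],\qquad \eta D_{t-1}(j,k]\ge r(j,k].
\end{equation}
So both quantities in the statement are at most $1/\eta$ at time $t-1$. By \eqref{eq:D}, the first increases by $1-\alpha(k,l]\le1$. The second increases by $1-\alpha(k,l]+\alpha(j,k]\le1$.
\end{proof}

\begin{theorem}[Count error of MultiQT]\label{thm:multiqt}
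On every sequence and for every $T$, MultiQT satisfies
\[
\Cal_T\le(1+1/\eta)(1+\ln m).
\]
\end{theorem}

\begin{proof}
Fix $i$. For $0\le j<i$, let $E_t(j)=D_{t,i}-D_t(j,i]$. We show by induction on $t$ that
\begin{equation}\label{eq:inv}
E_t(j)\le\Gamma\ln(i-j)\qquad\text{for all }0\le j<i.
\end{equation}
This holds at $t=0$. Let $k=k_t$. If $k\le j$ or $k\ge i$, the increment $\1_{\{h>k\}}-\alpha_h$ is nonincreasing in $h$ on $j<h\le i$. Hence $E_t(j)\le E_{t-1}(j)$, and \eqref{eq:inv} is preserved.

Now let $j<k<i$. The previous case, applied with $k$ in place of $j$, gives $E_t(k)\le\Gamma\ln(i-k)$. By Lemma~\ref{lem:step} and the inequality $1-x\le-\ln x$,
\begin{align*}
E_t(j)&=E_t(k)+\frac{k-j}{i-j}\big(D_t(k,i]-D_t(j,k]\big)\\
&\le\Gamma\ln(i-k)+\Gamma\ln\frac{i-j}{i-k}=\Gamma\ln(i-j).
\end{align*}
This proves \eqref{eq:inv}.

The error $D_{t,i}$ increases only in rounds with $k=k_t<i$. After such a round,
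\[
D_{t,i}=D_t(k,i]+E_t(k)\le\Gamma(1+\ln m).
\]
So this upper bound holds at all times. For the lower bound, replace $D_{t,h}$, $r_h$, and $k_t$ by $-D_{t,M-h}$, $-r_{M-h}$, and $m-k_t$. This preserves \eqref{eq:D}, \eqref{eq:opt}, and the bounds on $r$, so the same argument applies.
\end{proof}

\begin{remark}
For $B\ge2(1+\ln m)$, the step size $\eta=2(1+\ln m)/B$ makes MultiQT $B$-calibrated with $\Reg_T\le(1+\ln m)T/B$. Proposition~\ref{prop:log} shows that, over long horizons, no step size of smaller order is $B$-calibrated. Section~\ref{sec:lower} shows that this regret bound has the optimal order when $m$ is bounded. The next section improves it for large $m$.
\end{remark}

\section{Latent ascent and improved regret bounds}\label{sec:upper}
MultiQT chooses its offset before it sees the base forecast. We now choose the latent vector afterwards. Each permitted cell $k$ carries a price $H_k$, which will be the increase in a calibration potential. We look for a forecast whose excess loss plus price is balanced across the cells. Throughout this section, $G(y)=\ell(q,y)-\ell(b,y)$.

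\begin{lemma}[Latent ascent]\label{lem:ascent}
Let $b\in K\cap[0,1]^m$ and $\varepsilon>0$. Let $\cS\subseteq\{0,\ldots,m\}$ be nonempty, with prices $H_k\in\R$ for $k\in\cS$. In a number of arithmetic operations polynomial in $M$ and $1/\varepsilon$, one can compute a forecast $q=Q(u)$ and a number $V$ with the following properties.
\begin{enumerate}
\item[(i)] Every $y\in(0,1]$ lies in a cell $k\in\cS$ of $q$, and $G(y)+H_k\le V$.
\item[(ii)] For every $k\in\cS$ there is $y_k\in[q_k,q_{k+1}]$ with $V\le G(y_k)+H_k+M\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta(y)=\ell(b,y)$. By Theorem~\ref{thm:convex}, $\beta$ is a maximum of $M$ affine functions with slopes in $[-1/2,1/2]$. For intercepts $a\in\R^{\cS}$, let
\[
\Lambda(y)=\max_{k\in\cS}(a_k+s_ky).
\]
Call $a$ \emph{feasible} if, for every $y\in[0,1]$, some maximizing index $k$ satisfies $\Lambda(y)+H_k\le\beta(y)$. We call such an index a witness at $y$.

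We first find a feasible point. Let $k^*$ minimize $H_k$ over $\cS$. Put $a_{k^*}=\beta(0)-H_{k^*}-1$, and put $a_k=a_{k^*}-1$ for $k\ne k^*$. Then $k^*$ is a witness at every $y\in[0,1]$. Any feasible point satisfies $a_k\le\Lambda(0)\le\beta(0)-H_{k^*}$. So no intercept can rise by more than $2$ from its starting value.

Next, define the slack
\[
\sigma_k=\min_{y\in[0,1]}\Big[\max\{\Lambda(y),\beta(y)-H_k\}-a_k-s_ky\Big].
\]
This is the minimum on $[0,1]$ of a maximum of at most $2M$ affine functions. While some $\sigma_k$ exceeds $\varepsilon$, replace $a_k$ by $a_k+\sigma_k$. To check that this preserves feasibility, fix $y$ and let $w=a_k+\sigma_k+s_ky$.
\begin{itemize}
\item If $w\le\Lambda(y)$, the maximum is unchanged and $k$ was not a maximizer. The old witness remains a witness.
\item If $w>\Lambda(y)$, then $k$ becomes the maximizer. The definition of $\sigma_k$ gives $w\le\beta(y)-H_k$, so $k$ is a witness.
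\end{itemize}
The process stops after at most $2M/\varepsilon$ steps.

We now turn the final intercepts into a forecast. For $k\notin\cS$, put $a_k=\Lambda(0)-2$. These lines lie strictly below $\Lambda$ on $[0,1]$. Let $u_i=m(a_{i-1}-a_i)$ and $q=Q(u)$. Since $L_{i-1}(u,y)-L_i(u,y)=(u_i-y)/m$, the difference $L_k(u,y)-(a_k+s_ky)$ depends on neither $k$ nor $y$. Theorem~\ref{thm:convex} then shows that $\Lambda(y)=a_k+s_ky$ on cell $k$ of $q$. In particular, every nonempty cell belongs to $\cS$. The function $\ell(q,\cdot)$ is continuous and also has slope $s_k$ on cell $k$. Hence
\[
V=\ell(q,y)-\Lambda(y)
\]
is constant on $[0,1]$.

The slopes $s_k$ are distinct, so $k$ is the only maximizer in the interior of cell $k$. It is therefore the witness there. This gives $G(y)+H_k=V+\Lambda(y)+H_k-\beta(y)\le V$, and continuity extends the inequality to the whole cell. This proves (i).

For (ii), let $z\in[0,1]$ attain the minimum in $\sigma_k\le\varepsilon$. Then
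\[
\beta(z)-H_k\le a_k+s_kz+\varepsilon\le\Lambda(z)+\varepsilon,
\]
so $V\le G(z)+H_k+\varepsilon$. The function $\Lambda(y)-a_k-s_ky$ is nonnegative on $[0,1]$ and is at most $\varepsilon$ at $z$. Its slope is at most $-1/m$ on $(0,q_k)$ and at least $1/m$ on $(q_{k+1},1)$. Thus $z$ is within $m\varepsilon$ of a point $y_k\in[q_k,q_{k+1}]$. Since $G$ is $1$-Lipschitz, (ii) follows.
\end{proof}

Part (ii) lets us bound $V$ by averaging over any distribution $\widetilde p$ on $\cS$. The next lemma bounds the loss term in that average. Put
\[
\widetilde\alpha_i=\sum_{k<i}\widetilde p_k,\qquad
\delta(\widetilde p)=\max_{0\le i\le M}|\widetilde\alpha_i-\alpha_i| .
\]

\begin{lemma}[Cost of a tilted distribution]\label{lem:tilt}
Let $q,b\in K\cap[0,1]^m$ and $y_k\in[q_k,q_{k+1}]$. For every distribution $\widetilde p$ on the cells, with $\delta=\delta(\widetilde p)$,
\[
\sum_k\widetilde p_kG(y_k)\le\delta^2+\frac\delta m .
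\]
\end{lemma}

\begin{proof}
Let $P(x)=\sum_k\widetilde p_k\1_{\{y_k\le x\}}$. The expected pinball loss at level $\alpha_i$ has derivative $P(x)-\alpha_i$ at almost every forecast value $x$. Hence
\[
m\sum_k\widetilde p_kG(y_k)=\int_0^1\sum_{i=1}^m(P(x)-\alpha_i)\big(\1_{\{x<q_i\}}-\1_{\{x<b_i\}}\big)\,dx .
\]
For $x\in(q_j,q_{j+1})$, the integrand is at most
\[
\sum_{i>j}(P(x)-\alpha_i)_++\sum_{i\le j}(\alpha_i-P(x))_+ .
\]
At most one of these two sums is nonzero. For such $x$ we also have
\[
\alpha_j-\delta\le\widetilde\alpha_j\le P(x)\le\widetilde\alpha_{j+1}\le\alpha_{j+1}+\delta .
\]
So each sum is at most $\sum_{n\ge0}(\delta-n/M)_+\le\delta+M\delta^2/2$. Integrate, divide by $m$, and use $M\le2m$.
\end{proof}

The bound is quadratic in $\delta$ once $\delta\ge1/m$, and this is why additional levels help. It remains to choose prices that confine the count errors using a tilt of order $1/B$.

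For $A\ge4$, define the barrier
\[
f_A(x)=
\begin{cases}
3A/4-x^2/A,&|x|\le A/2,\\
(A-|x|)_+,&|x|>A/2.
\end{cases}
\]
It is positive exactly on $(-A,A)$ and is largest at $0$. For an internal node $I$ of depth $j$, let
\[
A_I=4+\frac B{20}\Big(\frac9{10}\Big)^j,\qquad
\lambda_I=\Big(\frac23\Big)^j,\qquad f_I=f_{A_I}.
\]
Call a state $X=(X_I)$ \emph{admissible} if $|X_I|<A_I$ for every internal node. On admissible states, define
\[
\Psi(X)=\sum_I\lambda_I\ln\frac{f_I(0)}{f_I(X_I)}\ge0 .
\]

\begin{lemma}[Drift of the potential]\label{lem:drift}
Let $X$ be admissible, and let $\cS$ be the set of cells $k$ for which $X+\xi(k)$ is admissible. Then $\cS$ is nonempty, and there is a distribution $\widetilde p$ on $\cS$ such that
\[
\sum_{k\in\cS}\widetilde p_k\big[\Psi(X+\xi(k))-\Psi(X)\big]\le\frac{4800}{B^2}-\frac{\delta(\widetilde p)^2}4 .
\]
\end{lemma}

\begin{proof}
We begin with one node and drop its index. Let $x\in(-A,A)$. Let $\zeta$ equal $1-\pi$ with probability $\pi$, and $-\pi$ otherwise. Then $\zeta$ has mean zero and variance at most $1/4$. We claim that
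\begin{equation}\label{eq:barrier}
Z:=\E f(x+\zeta)\ge(1-A^{-2})f(x).
\end{equation}
If $|x|>A/2+1$, then $f$ is convex on $[x-1,x+1]$, and Jensen's inequality gives $Z\ge f(x)$. Otherwise $f(x)\ge A/2-1\ge A/4$. Since $f(x)+x^2/A$ is convex on $\R$, we get $Z\ge f(x)-1/(4A)$, which again gives \eqref{eq:barrier}.

Put $\widetilde\pi=\pi f(x+1-\pi)/Z$ and $d=|\widetilde\pi-\pi|$. Then $1-\widetilde\pi=(1-\pi)f(x-\pi)/Z$. Let $\widetilde\E$ denote expectation when $\zeta=1-\pi$ has probability $\widetilde\pi$. By \eqref{eq:barrier} and Pinsker's inequality,
\begin{equation}\label{eq:node}
\widetilde\E\ln\frac{f(x)}{f(x+\zeta)}=\ln\frac{f(x)}Z-\mathrm{KL}(\widetilde\pi\,\|\,\pi)\le\frac2{A^2}-2d^2 .
\end{equation}

Apply this construction at every internal node with $x=X_I$. Let $\widetilde p$ be the law of the leaf reached by descending from the root, moving left at $I$ with probability $\widetilde\pi_I$. A move has positive probability exactly when it keeps $|X_I|<A_I$. Hence $\widetilde p$ has support $\cS$, and $\cS$ is nonempty. Let $\widetilde p(I)$ be the probability of visiting $I$, and put $W=\sum_I\widetilde p(I)\lambda_Id_I^2$. The numbers $\widetilde p(I)$ sum to at most $1$ at each depth. So \eqref{eq:node} bounds the drift in the statement by
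\[
2\sum_I\frac{\widetilde p(I)\lambda_I}{A_I^2}-2W
\le\frac{800}{B^2}\sum_{j\ge0}\Big(\frac{200}{243}\Big)^j-2W
\le\frac{4800}{B^2}-2W .
\]

It remains to show that $\delta(\widetilde p)^2\le8W$. Consider a second descent that uses the probabilities $\pi_I$. It visits $I$ with probability $|I|/M$ and ends at a uniform leaf. Couple the two descents so that, when both are at $I$, they separate with probability $d_I$. The probability that both visit $I$ is at most
\[
\min\{|I|/M,\widetilde p(I)\}\le\sqrt{\widetilde p(I)|I|/M}.
\]
If exactly one of the two leaves is smaller than $i$, the descents separated at a node of $\cP_i$. The Cauchy--Schwarz inequality and \eqref{eq:size} now give
\[
|\widetilde\alpha_i-\alpha_i|^2
\le\Big(\sum_{I\in\cP_i}\sqrt{\widetilde p(I)|I|/M}\;d_I\Big)^2
\le W\sum_{I\in\cP_i}\frac{|I|}{M\lambda_I}
\le W\sum_{j\ge0}2\Big(\frac34\Big)^j=8W. \qedhere
\]
\end{proof}

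We can now define the \emph{latent-ascent forecaster}. Put $\kappa=1+B/m$ and $\varepsilon=1/(MB^2)$, and start from $X_0=0$. In round $t$, let $\cS$ be the set of cells $k$ for which $X_{t-1}+\xi(k)$ is admissible, and set
\begin{equation}\label{eq:prices}
H_k=4\kappa\big[\Psi(X_{t-1}+\xi(k))-\Psi(X_{t-1})\big],\qquad k\in\cS.
\end{equation}
Play the forecast that Lemma~\ref{lem:ascent} returns for $b_t$, $\cS$, $H$, and $\varepsilon$. Then update $X_t=X_{t-1}+\xi(k_t)$. The forecaster is deterministic and does not need to know $T$. Each round takes time polynomial in $m$ and $B$.

\begin{theorem}[Regret of latent ascent]\label{thm:upper}
Let $B\ge8J$. On every sequence and for every $T$, the latent-ascent forecaster satisfies
\[
\Cal_T\le B,\qquad
\Reg_T\le2\cdot10^4\left(\frac T{B^2}+\frac T{mB}\right).
\]
\end{theorem}

\begin{proof}
If $X_{t-1}$ is admissible, then $\cS$ is nonempty by Lemma~\ref{lem:drift}, and $k_t\in\cS$ by Lemma~\ref{lem:ascent}(i). So every $X_t$ is admissible. Proposition~\ref{prop:tree} gives
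\[
|D_{t,i}|\le\sum_{j=0}^{J-1}\left(4+\frac B{20}\Big(\frac9{10}\Big)^j\right)\le4J+\frac B2\le B.
\]

For the regret, fix a round, take $\widetilde p$ from Lemma~\ref{lem:drift}, and let $\delta=\delta(\widetilde p)$. Average Lemma~\ref{lem:ascent}(ii) under $\widetilde p$. Lemmas~\ref{lem:tilt} and~\ref{lem:drift} then give
\[
V\le\delta^2+\frac\delta m+\frac{19200\,\kappa}{B^2}-\kappa\delta^2+\frac1{B^2}.
\]
Since $\delta\le B\delta^2+1/(4B)$, we have $\delta^2+\delta/m\le\kappa\delta^2+1/(4mB)$. Hence
\[
V\le V^*:=2\cdot10^4\left(\frac1{B^2}+\frac1{mB}\right).
\]
By Lemma~\ref{lem:ascent}(i) and \eqref{eq:prices},
\[
\ell(q_t,y_t)-\ell(b_t,y_t)+4\kappa\big[\Psi(X_t)-\Psi(X_{t-1})\big]\le V^* .
\]
Sum over $t$, and use $\Psi(X_0)=0$ and $\Psi(X_T)\ge0$.
\end{proof}

The base forecaster is arbitrary, so it may itself be a no-regret algorithm. This recovers the comparator class of Corollary~\ref{cor:regret}.

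\begin{corollary}[Competing with constant offsets]
For each $T$ there is a deterministic forecaster with $\Cal_T\le T^{1/4}+\sqrt T/m+8J$ and
\[
\sum_{t=1}^T\big[\ell(q_t,y_t)-\ell(b_t+\theta,y_t)\big]=O(\sqrt T)
\]
uniformly over all $\theta\in[-1,1]^m$ such that $b_t+\theta\in K$ for all $t\le T$.
\end{corollary}

\begin{proof}
Simulate MultiQT with $\eta=T^{-1/2}$. Its regret against these comparators is at most $\sqrt T$ by Corollary~\ref{cor:regret}. Use its output as the base forecast in Theorem~\ref{thm:upper}, with $B=T^{1/4}+\sqrt T/m+8J$. Both $T/B^2$ and $T/(mB)$ are at most $\sqrt T$.
\end{proof}

\section{Optimality of the trade-off}\label{sec:lower}
The two terms in Theorem~\ref{thm:upper} have different causes. The first is the cost of holding a random walk inside an interval. The second comes from an adversary that trades against a single level.

\begin{theorem}[Lower bounds]\label{thm:lower}
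Let $0<B\le\sqrt{T/32}$. For every deterministic $B$-calibrated forecaster, there is a sequence with $\Reg_T\ge T/(2^{14}B^2)$, and there is a sequence with $\Reg_T\ge T/(144mB)$.
\end{theorem}

\begin{proof}
For the first bound, let $b_t=\alpha$ and let the $y_t$ be independent and uniform on $(0,1]$. Fix a level with $\alpha_i\in[1/4,3/4]$. At least $m/2$ levels have this property. Put $e_t=q_{t,i}-\alpha_i$ and $g_t=D_{t,i}-D_{t-1,i}$. Given the past, $g_t$ has mean $e_t$, and the expected excess pinball loss at level $i$ is $e_t^2/2$. Since $g_t^2\ge1/16$ and $|D_{t,i}|\le B$,
\[
B^2\ge\E D_{T,i}^2=\sum_{t=1}^T\E\big[g_t^2+2D_{t-1,i}\,e_t\big]\ge\frac T{16}-2B\sum_{t=1}^T\E|e_t| .
\]
Thus $\sum_t\E|e_t|\ge T/(64B)$. The Cauchy--Schwarz inequality gives $\sum_t\E e_t^2\ge T/(2^{12}B^2)$. At every other level, the expected excess loss is nonnegative. Averaging over the levels gives $\E\Reg_T\ge T/(2^{14}B^2)$.

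For the second bound, let $i=\lfloor M/2\rfloor$, so that $\alpha_i\in[1/3,1/2]$. Use the constant base forecast $b$ with $b_h=1/4$ for $h<i$, $b_i=1/2$, and $b_h=3/4$ for $h>i$. Let $q_t^*$ be $b$ with its $i$th coordinate replaced by
\[
\tau_t=\frac12-\frac{D_{t-1,i}}{4B}\in[1/4,3/4].
\]
We claim that the adversary can choose $y_t\in\{1/4,3/4\}$ so that
\begin{equation}\label{eq:adv}
\ell(q_t,y_t)\ge\ell(q_t^*,y_t),\qquad
\1_{\{y_t\le q_{t,i}\}}=\1_{\{y_t=1/4\}} .
\end{equation}
There are three cases.
\begin{itemize}
\item If $q_{t,i}<1/4$, take $y_t=3/4$. For $h\le i$ we have $q_{t,h}\le q^*_{t,h}\le y_t$. For $h>i$, the forecast $q^*_{t,h}$ has zero loss.
\item If $q_{t,i}\ge3/4$, take $y_t=1/4$. For $h\ge i$ we have $y_t\le q^*_{t,h}\le q_{t,h}$. For $h<i$, the forecast $q^*_{t,h}$ has zero loss.
\item Otherwise the identity in \eqref{eq:adv} holds for both outcomes. Consider the distribution with mass $\alpha_i$ at $1/4$ and mass $1-\alpha_i$ at $3/4$. Each $q^*_{t,h}$ is an $\alpha_h$-quantile of it, so $q_t^*$ minimizes the expected loss. The inequality in \eqref{eq:adv} therefore holds for at least one outcome.
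\end{itemize}
Let $g_t=D_{t,i}-D_{t-1,i}$, which equals $\1_{\{y_t=1/4\}}-\alpha_i$ by \eqref{eq:adv}. On $[1/4,3/4]$, the pinball loss at level $i$ is affine in the forecast with slope $g_t$. Using $g_t^2\ge1/9$ and $B^2\le T/18$, we obtain
\[
\Reg_T\ge\frac1m\sum_{t=1}^Tg_t\Big(\tau_t-\frac12\Big)
=\frac1{8mB}\Big(\sum_{t=1}^Tg_t^2-D_{T,i}^2\Big)\ge\frac T{144mB}. \qedhere
\]
\end{proof}

\begin{corollary}[The minimax trade-off]\label{cor:minimax}
If $8J\le B\le\sqrt{T/32}$, then
\[
2^{-15}\left(\frac T{B^2}+\frac T{mB}\right)\le\mathcal R(T,m,B)\le2\cdot10^4\left(\frac T{B^2}+\frac T{mB}\right).
\]
For $1\le m\le T$, the minimax value of $\max\{\Cal_T,\Reg_T\}$ over deterministic forecasters is $\Theta(T^{1/3}+\sqrt{T/m})$.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, let $S=\max\{T^{1/3},\sqrt{T/m}\}$. Then $S\le T/S^2+T/(mS)\le2S$. Since $m\le T$, we have $J=O(S)$. So Theorem~\ref{thm:upper} with $B=S+8J$ gives the upper bound.

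Conversely, a forecaster either has $\Cal_T>S/6$ on some sequence or is $(S/6)$-calibrated. In the second case Theorem~\ref{thm:lower} applies, because $S\le\sqrt T$. It gives a sequence with $\Reg_T\ge2^{-15}S$.
\end{proof}

\begin{remark}[Scope of the result]
The lower bounds use calibration at all times, not only at time $T$. The bound of order $T/B^2$ also holds in expectation for randomized forecasters, with the same proof. Randomization therefore cannot improve the order of the regret when $m\ge B$. The bound of order $T/(mB)$ lets the adversary react to the current forecast. The minimax result concerns equally spaced levels, a known outcome range, and the loss averaged over levels. We have not optimized the constants.
\end{remark}

\appendix
\section{A logarithmic count error cannot be avoided}
We use the following theorem of Schmidt \cite{schmidt1972}. There is an absolute constant $c_0>0$ such that, for all $N\ge2$ and all $x_1,\ldots,x_N\in[0,1)$,
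\[
\max_{n\le N}\ \sup_{a\in[0,1]}\big|\#\{t\le n:x_t<a\}-na\big|\ge c_0\ln N .
\]

\begin{proposition}[Logarithmic lower bounds]\label{prop:log}
Every forecaster has $\Cal_T\ge(c_0/4)\ln M$ on every sequence of length $T\ge M$. For MultiQT and $T\ge M\lceil1/(2\eta)\rceil$, there is a sequence with
\[
\Cal_T\ge\frac{c_0}{12}(1+1/\eta)\ln M .
\]
\end{proposition}

\begin{proof}
Apply Schmidt's theorem to $x_t=k_t/M$ for $t\le M$. For $a\in[0,1]$ and $i=\lceil aM\rceil$, we have $x_t<a$ exactly when $k_t<i$. Also $|na-n\alpha_i|\le1$ for $n\le M$. The count errors at the trivial levels $i=0$ and $i=M$ vanish, so $\Cal_M+1\ge c_0\ln M$. The level $\lfloor M/2\rfloor$ gives $\Cal_1\ge1/3$. Hence $4\,\Cal_M\ge c_0\ln M$. This argument applies to \eqref{eq:D} for any sequence of $M$ cells.

For MultiQT, use $M$ blocks of $N=\lceil1/(2\eta)\rceil$ rounds each. Let $\theta$ be the hidden vector at the start of a block, and let $k$ maximize $\langle v_k,\theta\rangle$. Throughout the block, use $b_t=v_k$ and $y_t=1/2$. In every round of the block, $\|\theta_t-\theta\|_\infty\le(N-1)\eta<1/2$. Hence, for $j\ne k$,
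\[
m(L_k-L_j)(b_t+\theta_t,y_t)
=\langle v_k-v_j,\theta\rangle+\langle v_k-v_j,\theta_t-\theta\rangle+\frac{|k-j|}2>0 .
\]
By Theorem~\ref{thm:convex}, $k_t=k$ throughout the block. At the ends of the blocks, the count errors are therefore $N$ times those of a sequence of $M$ cells. The first part and the inequality $N\ge(1+1/\eta)/3$ complete the proof.
\end{proof}

Thus the condition $B\ge8J$ in Theorem~\ref{thm:upper} and the bound in Theorem~\ref{thm:multiqt} are both sharp up to absolute constants.

\small
\begin{thebibliography}{99}
\bibitem{angelopoulos2023}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani.
Conformal PID control for time series prediction.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{angelopoulos2025}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani.
Gradient equilibrium in online learning: Theory and applications.
\emph{arXiv:2501.08330}, 2025.

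\bibitem{barlow1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{bengio2013}
Y.~Bengio, N.~L\'eonard, and A.~Courville.
Estimating or propagating gradients through stochastic neurons for conditional computation.
\emph{arXiv:1308.3432}, 2013.

\bibitem{bertsekas1988}
D.~P. Bertsekas.
The auction algorithm: A distributed relaxation method for the assignment problem.
\emph{Annals of Operations Research}, 14:105--123, 1988.

\bibitem{collins2002}
M.~Collins.
Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms.
In \emph{Proceedings of EMNLP}, 2002.

\bibitem{cramer2022}
E.~Y. Cramer et al.
Evaluation of individual and ensemble probabilistic forecasts of COVID-19 mortality in the United States.
\emph{Proceedings of the National Academy of Sciences}, 119(15), 2022.

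\bibitem{denktas2026}
K.~B. Denkta\c s.
Greedy $L^2$ sequences have logarithmic star discrepancy, with a Lean formalization.
Zenodo, doi:10.5281/zenodo.24556273, 2026.

\bibitem{deshpande2023}
S.~Deshpande, C.~Marx, and V.~Kuleshov.
Calibrated regression against an adversary without regret.
\emph{arXiv:2302.12196}, 2023.

\bibitem{ding2025}
T.~Ding, I.~Gibbs, and R.~J. Tibshirani.
Calibrated multi-level quantile forecasting.
\emph{arXiv:2512.23671}, 2025.

\bibitem{dwivedi2019}
R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas.
The power of online thinning in reducing discrepancy.
\emph{Probability Theory and Related Fields}, 174:103--131, 2019.

\bibitem{foster2021}
D.~P. Foster and S.~Hart.
Forecast hedging and calibration.
\emph{Journal of Political Economy}, 129(12):3447--3490, 2021.

\bibitem{gibbs2021}
I.~Gibbs and E.~J. Cand\`es.
Adaptive conformal inference under distribution shift.
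In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{kritzinger2021}
R.~Kritzinger.
Uniformly distributed sequences generated by a greedy minimization of the $L_2$ discrepancy.
\emph{arXiv:2109.06298}, 2021.

\bibitem{liu2026}
T.~Liu, E.~Dobriban, and F.~Orabona.
A black-box reduction from regret to multi-level coverage.
\emph{arXiv:2611.12059}, 2026.

\bibitem{marx2024}
C.~Marx, V.~Kuleshov, and S.~Ermon.
Calibrated probabilistic forecasts for arbitrary sequences.
\emph{arXiv:2409.19157}, 2024.

\bibitem{ochoa2026}
E.~Ochoa Rivera and A.~Tewari.
Online conformal prediction: Enforcing monotonicity via online optimization.
\emph{arXiv:2605.12668}, 2026.

\bibitem{okoroafor2024}
P.~Okoroafor, R.~Kleinberg, and W.~Sun.
Faster recalibration of an online predictor via approachability.
In \emph{Proceedings of AISTATS}, 2024.

\bibitem{schmidt1972}
W.~M. Schmidt.
Irregularities of distribution, VII.
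\emph{Acta Arithmetica}, 21:45--50, 1972.

\bibitem{todorov2009}
E.~Todorov.
Efficient computation of optimal actions.
\emph{Proceedings of the National Academy of Sciences}, 106(28):11478--11483, 2009.

\bibitem{vovk2005}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting.
In \emph{Proceedings of AISTATS}, 2005.

\bibitem{ying2026}
Y.~Ying.
Stability and generalization of straight-through estimators for training two-layer quantized neural networks.
\emph{arXiv:2609.06430}, 2026.
\end{thebibliography}
\end{document}
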